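# Polyhedral dichotomies and the width of the second hidden layer

Claude

*Autonomous unpublished manuscript*

We ask how many units a threshold network needs on its second hidden layer to realize a polyhedral dichotomy of $\mathbb R^d$, when the first hidden layer may have any finite size. In the plane, three units always suffice and are sometimes necessary. In each fixed dimension $d\ge3$ no constant suffices: for arrangements with $N$ regions, the worst case has exact order $N^{1-1/\lceil d/2\rceil}/\log N$. For an individual arrangement, the worst case is given, up to a logarithmic factor, by a density of flags in its intersection lattice. In particular, it is bounded in terms of $d$ alone for hyperplanes in general position.

## 1. Introduction

A finite arrangement $\mathcal A$ of hyperplanes cuts $\mathbb R^d$ into open regions. A *polyhedral dichotomy* on $\mathcal A$ gives each region a class, 0 or 1. Two hidden layers of threshold units can realize any such dichotomy, with one unit per hyperplane on the first layer and one unit per region of class 1 on the second.

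Whether the second layer can be removed was investigated by Gibson and Cowan [7], Gibson [6], Brightwell, Kenyon and Paugam-Moisy [3], and Kenyon and Paugam-Moisy [9]. These papers give obstructions in $\mathbb R^d$ and partial converses in $\mathbb R^2$. The difficulty, stressed in [9], is that the first layer may contain arbitrarily many *redundant* hyperplanes, which do not appear in the boundary between the classes.

One hidden layer amounts to a second hidden layer with a single unit. The question of [9] is therefore the first case of a quantitative one: when redundant hyperplanes are free, how many units must the second layer have? Recent exact constructions [10] (see also [12]) have size bounds that are at least linear in the number of pieces. We know of no earlier work which finds the order of growth of the second layer, or decides whether it is bounded, in any dimension $d\ge2$. We prove the following results.

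- Every polyhedral dichotomy of $\mathbb R^2$ is the majority vote of three one-hidden-layer networks. Two units on the second layer do not always suffice (theorem 15).
- For fixed $d\ge3$ and at most $N$ regions, the worst case is $\Theta(N^{1-1/\lceil d/2\rceil}/\log N)$ units (theorem 12).
- For at most $h$ planes in $\mathbb R^3$, it is $\Theta(h/\log h)$. For fixed $d\ge3$, the exponent of $h$ lies between $\lfloor\gamma\rfloor$ and $\gamma=(\sqrt{d+1}-1)^2$ (theorem 14).
- For each arrangement, the worst case is determined up to a logarithmic factor by the intersection lattice (theorem 4).

The main tool is an internal representation which replaces almost every input by an average of boundedly many flags of the arrangement. Like Gibson [6], we obtain exact classification from uniform approximation. We give no bound on the size of the first layer.

Our conventions are those of [9]. All units, including the output unit, are threshold units. Connections join consecutive layers only, and a network *realizes* $f$ if it agrees with $f$ almost everywhere. A *first-layer sum* is a constant plus a finite linear combination of indicators of half-spaces. Logarithms are in base 2. Unless otherwise stated, the constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

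## 2. Polyhedral dichotomies and flags

### 2.1. Width and density

**Definition 1.** The *width* $\kappa(f)$ is the least $k\ge1$ such that $f$ is realized by a two-hidden-layer network with $k$ units on its second hidden layer. The width $\kappa(\mathcal A)$ is the largest width of a dichotomy on $\mathcal A$.

An arrangement with no vertex is a cylinder over one of smaller dimension, with the same width and the same numbers of hyperplanes and regions. We therefore assume that $\mathcal A$ has a vertex.

Put $r=d+1$ and identify $\mathbb R^d$ with $\{x_r=1\}$ in $W=\mathbb R^r$. Let $\hat{\mathcal A}$ consist of the linear spans of the hyperplanes of $\mathcal A$, together with $H_\infty=\{x_r=0\}$. We call its regions *chambers*. Each region of $\mathcal A$ corresponds to two opposite chambers. For every linear hyperplane $H$, let $\sigma_H$ be the sign of a fixed linear form defining $H$. A *flat* is an intersection of members of $\hat{\mathcal A}$. Both $\{0\}$ and $W$ are flats.

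**Definition 2.** A *link* of *level* $i$ is a pair of flats $F\subset G$ of dimensions $i-1$ and $i$. A *flag* is a chain of flats $F_0\subset\dots\subset F_r$ with $\dim F_i=i$. If $L(T)$ denotes the set of links used by a set $T$ of flags, the *density* of $\mathcal A$ is
$$\rho(\mathcal A)=\max_{T\ne\emptyset}\big\lceil |T|/|L(T)|\big\rceil .$$

By Hall's theorem, $\rho$ is the least integer such that every flag can be assigned to one of its links, no link receiving more than $\rho$ flags.

**Example 3.** In $\mathbb R^3$, take $m\ge2$ planes through the vertical axis and $m-1$ horizontal planes. The axis carries $m$ vertices, one of them at infinity. The $m^2$ flags through the axis use $4m$ links, so $\rho\ge m/4$.

**Theorem 4.** For every arrangement in $\mathbb R^d$ with a vertex and with density $\rho$,
$$\kappa(\mathcal A)=\Omega\big(\rho/\log(2\rho)\big)\qquad\text{and}\qquad\kappa(\mathcal A)=O(\rho).$$

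The lower bound is proved in section 2.2 and the upper bound in section 3.

**Corollary 5.** The width of an arrangement in general position is bounded by a function of $d$. The width of an arrangement whose hyperplanes have at most $m$ directions is bounded by a function of $d$ and $m$.

Here general position means that any $d$ hyperplanes meet in exactly one point and no $d+1$ meet. The second statement covers all finite unions of axis-parallel boxes.

*Proof.* In general position, each link of level 1 lies in $d!$ flags. In the second case, assign a flag to its first link $(F,G)$ with $G\not\subset H_\infty$. At most $2^m$ flats lie in $H_\infty$. At most $m$ hyperplanes, and hence at most $2^m$ flats, contain $G$. So $\rho\le2^{mr}$. □

### 2.2. What a network computes on flags

For each link $e=(F,G)$ fix a vector $u_e\in G\setminus F$. A *signed flag* is a pair $(\varphi,\varepsilon)$, where $\varphi$ is a flag with links $e_1,\dots,e_r$ and $\varepsilon\in\{\pm1\}^r$. We attach to it a curve, and a vector indexed by the links:
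$$x(t)=\sum_{i=1}^r\varepsilon_it^iu_{e_i},\qquad \chi(\varphi,\varepsilon)=\sum_{i=1}^r\varepsilon_i\mathbf 1_{e_i}.$$
Let $H$ be any linear hyperplane, redundant or not, and let $i$ be the first index with $F_i\not\subset H$. For small $t>0$,
$$\sigma_H(x(t))=\varepsilon_i\,\sigma_H(u_{e_i})=\langle a_H,\chi(\varphi,\varepsilon)\rangle. \tag{1}$$
Here the coordinate of $a_H$ at $e=(F,G)$ is $\sigma_H(u_e)$ if $F\subset H$, and 0 otherwise. In particular $x(t)$ stays in one chamber $C(\varphi,\varepsilon)$ for small $t$. We say that the signed flag *belongs* to this chamber.

The next proof uses the flag functionals of Varchenko and Gelfand [17] and the labelling of chains by minima [2].

**Lemma 6.** For any set $T$ of flags, there are at least $|T|/r!$ distinct chambers $C(\varphi,\varepsilon)$ with $\varphi\in T$. In particular, an arrangement with $N$ regions has at most $2\,r!\,N$ flags.

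*Proof.* A flag $\varphi$ partitions $\hat{\mathcal A}$ into nonempty sets $D_1,\dots,D_r$, where $D_i$ consists of the hyperplanes containing $F_{i-1}$ but not $F_i$. For a function $g$ on chambers, put
$$\delta_\varphi(g)=\sum_\varepsilon\varepsilon_1\cdots\varepsilon_r\,g(C(\varphi,\varepsilon)).$$
By (1), for a set $B$ of $r$ hyperplanes, $\delta_\varphi(\prod_{H\in B}\sigma_H)\neq0$ iff $B$ has one element in each $D_i$.

Number the hyperplanes and order the sets $B$ by the sum of their numbers, breaking ties arbitrarily. The first set on which $\delta_\varphi$ does not vanish is $B(\varphi)=\{\min D_1,\dots,\min D_r\}$. Hence flags with distinct sets $B(\varphi)$ have linearly independent functionals. Since $F_{i-1}=F_i\cap\min D_i$, at most $r!$ flags share a set. The functionals of $T$ thus have rank at least $|T|/r!$, and must involve at least that many chambers. □

*Proof of the lower bound in theorem 4.* We may assume that $\rho$ is large. Choose $T$ with $|T|>(\rho-1)E$, where $E=|L(T)|$. By lemma 6 and central symmetry, there are $n\ge|T|/(2\,r!)$ signed flags over $T$ which belong to distinct chambers in $\{x_r>0\}$. Put $q=n/(E+1)$, so that $q\ge(\rho-1)/(4\,r!)\ge1$.

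Evaluate a network at the corresponding points $x(t)$, rescaled to lie in $\mathbb R^d$, with $t$ small. These points avoid all hyperplanes of $\mathcal A$ and of the network, so the output is the class of the region. By (1), each second-layer unit acts on them as a threshold function of the $n$ fixed vectors $\chi\in\mathbb R^E$.

By Cover's count [4], there are at most $\sum_{i\le E+1}\binom ni\le(\mathrm eq)^{E+1}$ such functions. Given $k$ of them, the output unit can compute at most $(n+1)^{k+1}$ functions, and $n+1\le(\mathrm eq)^{E+1}$. For $k=\kappa(\mathcal A)$ all $2^n$ labellings occur, so
$$n\le(2k+1)(E+1)\log(\mathrm eq).$$
Thus $2k+1\ge q/\log(\mathrm eq)$. □

## 3. Topological approach

Equation (1) says that, on signed flags, the first layer can only supply linear functions of $\chi$. We now build a converse which is valid on the whole space.

### 3.1. Odd functions

Let $\mathcal V$ be the closure in $L^\infty(W)$ of the span of all the functions $\sigma_H$, where $H$ ranges over all linear hyperplanes. Its elements are invariant under positive scaling. On $\mathbb R^d$ they are limits of first-layer sums, uniformly outside a null set. The following lemma is a form of a classical property of the hemispherical transform [14].

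**Lemma 7.** Let $F$ be a proper subspace of $W$. Let $\xi$ be continuous and odd on $W\setminus F$, and invariant under positive scaling and under translations by $F$. Then $\xi\in\mathcal V$.

*Proof.* We work on the unit sphere of $F^\perp$. Let $w$ be a standard Gaussian vector of $F^\perp$, and let $\mathrm{He}_k$ be the $k$th Hermite polynomial. For unit vectors $x,v$ and odd $k$, conditioning on $\langle w,x\rangle$ gives
$$\mathbb E\big[\operatorname{sgn}\langle w,x\rangle\,\mathrm{He}_k(\langle w,v\rangle)\big]=\sqrt{2/\pi}\;\mathrm{He}_{k-1}(0)\,\langle x,v\rangle^k,$$
and $\mathrm{He}_{k-1}(0)\ne0$. So $\langle x,v\rangle^k$ is the integral of $\operatorname{sgn}\langle w,x\rangle$ against a finite signed measure in $w$.

Empirical measures converge uniformly on half-spaces [16]. Applying this to the positive and negative parts of the measure shows that the integral is a uniform limit of finite sums. Finally, these odd powers span the odd polynomials, which are dense in the odd continuous functions on the sphere. □

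### 3.2. An internal representation

**Proposition 8.** For every integer $R\ge1$ there are maps $\Lambda^1,\dots,\Lambda^R$, with all coordinates in $\mathcal V$, such that for every $x$ in a chamber $C$:

(a) each $\Lambda^c(x)$ is a convex combination of the vectors $\chi$ of at most $r!$ signed flags belonging to $C$;

(b) for all but at most $r\cdot r!$ indices $c$, it is the vector of a single signed flag belonging to $C$.

*Proof.* We define a random walk on the flats, check (a) and (b) for its expectation, and then analyse the discontinuities of this expectation.

*The walk.* Fix an order on the links. Let $F\ne W$ be a flat. The hyperplanes of $\hat{\mathcal A}$ containing $F$ divide $W/F$ into pointed cones, whose rays are spanned by the vectors $\pm u_e$ with $e=(F,G)$. Triangulate these cones without new rays, by pulling the rays in the order of their links [5]. No cone contains two opposite rays, so the triangulation is centrally symmetric.

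For $x\notin F$, expand $x$ modulo $F$ in the vectors $u_e$, using a simplicial cone which contains it. Normalize the coefficients $b_e(x)$ so that $\sum_e|b_e(x)|=1$. The functions $b_e$ are odd and continuous on $W\setminus F$, and at most $r-\dim F$ of them are nonzero at any point. The rays used lie in the smallest closed cone of the arrangement containing $x$, so
$$\sigma_H\big(b_e(x)u_e\big)\in\{0,\sigma_H(x)\}\qquad\text{for }F\subset H\in\hat{\mathcal A}. \tag{2}$$

Choose disjoint closed intervals $I_1,\dots,I_R$ of positive length in $(0,1/r)$. Fix $c$, and let $\psi:[0,1]\to[0,1]$ be continuous, equal to 0 below $I_c$ and to 1 above it. For the links $e$ starting at $F$, put
$$\theta_e=\psi(|b_e|)\prod_{e'<e}\big(1-\psi(|b_{e'}|)\big),$$
where $e'$ also starts at $F$. Some $|b_e|$ is at least $1/r$, so $\sum_e\theta_e=1$.

The walk starts at $\{0\}$. From $F$, it follows the link $e$ with probability $\theta_e(x)$ and gives it the sign of $b_e(x)$. This produces a random signed flag, and we let $\Lambda^c(x)$ be the expectation of its vector $\chi$. Equivalently, $\Lambda^c=\Lambda_{\{0\}}$, where $\Lambda_W=0$ and
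$$\Lambda_F(x)=\sum_{e=(F,F')}\theta_e(x)\big(\operatorname{sgn}b_e(x)\,\mathbf 1_e+\Lambda_{F'}(x)\big). \tag{3}$$

*Properties (a) and (b).* At most $r!$ flags have $b_e(x)\ne0$ on all their links, and these flags do not depend on $c$. With the signs above they belong to $C$, by (1) and (2). They use at most $r\cdot r!$ links, and each $|b_e(x)|$ lies in at most one interval $I_c$. For all the other indices $c$, the walk is deterministic.

*Membership in $\mathcal V$.* For $p\in W$, let $F\vee p$ be the smallest flat containing $F$ and $p$. We claim that
$$\Lambda_F(x)-\Lambda_{F\vee p}(x)\ \text{ has a limit as }x\to p\text{ within the union of the chambers.} \tag{4}$$
We use downward induction on $\dim F$. The claim is trivial if $p\in F$. Otherwise, subtract $\Lambda_{F\vee p}$ inside each bracket of (3). If $b_e(p)=0$, the term of $e=(F,F')$ vanishes near $p$. If $b_e(p)\ne0$, then $\theta_e$ and $\operatorname{sgn}b_e$ are continuous at $p$. Moreover (2) gives $u_e\in F\vee p$, so $F'\vee p=F\vee p$, and the induction hypothesis applies to $F'$. This proves (4).

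Now define $\xi_F$ recursively by $\Lambda_F=\sum_{F'\supseteq F}\xi_{F'}$, so that $\xi_W=0$. For $p\notin F$,
$$\xi_F=(\Lambda_F-\Lambda_{F\vee p})-\sum_{F'\supsetneq F,\ p\notin F'}\xi_{F'}.$$
By (4) and downward induction, $\xi_F$ has a limit at every point of $W\setminus F$, and so extends continuously to this set. It is odd, and invariant under positive scaling and translations by $F$. By lemma 7 its coordinates lie in $\mathcal V$. So do those of $\Lambda^c=\sum_F\xi_F$. □

### 3.3. From flags to networks

Let $X_1,\dots,X_s$ be disjoint finite sets. For a tuple $\tau\in X_1\times\dots\times X_s$, let $\mathbf 1_\tau$ be the indicator vector of its $s$ entries.

**Definition 9.** A set $S$ of tuples is *rigid* if every nonzero nonnegative vector $\lambda$ in the span of $\{\mathbf 1_\tau:\tau\in S\}$ is positive on all the entries of some tuple of $S$.

A union of rigid sets which use disjoint sets of entries is rigid. We need two further examples.

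**Example 10.** (i) Suppose that, for some $i$, no two tuples of $S$ have the same $i$th entry. If $\lambda=\sum c_\tau\mathbf 1_\tau\ge0$, these entries show that every $c_\tau\ge0$. So $S$ is rigid. Consequently, if each tuple of a set $T$ is assigned to one of its entries, and no entry receives more than $q$ tuples, then $T$ splits into at most $sq$ rigid sets.

(ii) Let $P_1,P_2,\dots$ be disjoint nonempty subsets of $X_2$. A *block set* is a set
$$S=\bigcup_{x\in X'}\{x\}\times P_{\beta(x)}\times\{z(x)\},\qquad X'\subset X_1,\quad z(x)\in X_3\times\dots\times X_s .$$
Let $\lambda\ge0$ be a nonzero vector of the span. It has the same total mass on each $X_i$, so $\lambda_x>0$ for some $x\in X'$. Its mass on $P_{\beta(x)}$ is the sum of the $\lambda_{x'}$ with $\beta(x')=\beta(x)$, and is therefore positive. Its value at each entry of $z(x)$ is likewise a sum of terms $\lambda_{x'}$ which includes $\lambda_x$. So $S$ is rigid.

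Call a set $J$ of levels *determining* if it contains $i$ or $i+1$ for each $1\le i\le d$. A flag can then be identified with the tuple of its links of levels in $J$.

**Proposition 11.** Let $J$ be determining. If every set of flags, viewed as a set of such tuples, has a partition into at most $k$ rigid sets, then $\kappa(\mathcal A)=O(k)$.

We isolate each rigid set in a thin slab, as Baum [1] does for finite sets of points. The errors are then outvoted by using several representations, in the spirit of the shifted grids of Kolmogorov [11].

*Proof.* Let $f$ be a dichotomy on $\mathcal A$, and give class 0 to the chambers in $\{x_r<0\}$. Treating each sign vector separately, partition the signed flags belonging to chambers of class 1 into sets $S_1,\dots,S_K$, with $K\le2^rk$. Each $S_j$ is rigid and has a single sign vector. Let $A_j$ be the affine hull of $\chi(S_j)$.

Let $Z$ be the union of the convex hulls of the sets $\chi(U)$, where $U$ ranges over sets of at most $r!$ signed flags. Consider $\lambda\in Z$, written with positive coefficients on such a set $U$.

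Suppose that $\lambda\in A_j$, and let $\varepsilon$ be the sign vector of $S_j$. The coordinates of $\lambda$ of level $i$ sum to $\varepsilon_i$, so every member of $U$ has sign vector $\varepsilon$. Multiply the coordinates of level $i$ by $\varepsilon_i$ and keep the levels in $J$. Rigidity shows that $S_j$ contains a signed flag whose links of levels in $J$ are all used by $U$. Since the $S_j$ are disjoint, we obtain two facts:

- each $\lambda\in Z$ lies in at most $(r!)^r$ of the spaces $A_j$;
- the vector of a signed flag lies in $A_j$ iff this signed flag is in $S_j$.

Next choose affine functions $a_1,\dots,a_K$ successively, with $a_j=0$ on $A_j$. We require that $a_j$ does not vanish identically on any of the finitely many spaces
$$\operatorname{aff}\chi(U)\cap\bigcap_{i\in I}\{a_i=0\},\qquad |U|\le r!,\quad I\subset\{1,\dots,j-1\},$$
unless that space is contained in $A_j$. A generic choice has this property.

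For $\lambda$ in the hull of $\chi(U)$, impose in increasing order of $j$ the equations $a_j=0$ for which $a_j(\lambda)=0$ but $\lambda\notin A_j$. Each lowers the dimension, so there are at most $|U|-1$ of them. Thus at most $B=(r!)^r+r!$ of the functions $a_j$ vanish at any point of $Z$. Also, $a_j$ vanishes at the vector of a signed flag only if that signed flag is in $S_j$.

By compactness of $Z$, there is $\eta>0$ such that both statements remain true when "vanishes" is replaced by "has absolute value at most $2\eta$".

Put $A=r\cdot r!$ and apply proposition 8 with $R=AB+A+1$. Choose first-layer sums $g_{j,c}$ with $|g_{j,c}-a_j\circ\Lambda^c|<\eta$ almost everywhere on $\mathbb R^d$, and set
$$n_c(x)=\sum_{j=1}^K\Big(\mathbf 1[g_{j,c}(x)>-\eta]-\mathbf 1[g_{j,c}(x)>\eta]\Big).$$
For almost every $x$, property (a) gives $0\le n_c(x)\le B$ for all $c$. Property (b) gives $n_c(x)=f(x)$ for all but at most $A$ indices $c$. Hence $\sum_cn_c(x)\le AB$ if $f(x)=0$, whereas $\sum_cn_c(x)\ge AB+1$ if $f(x)=1$. An output unit with weights $\pm1$ therefore realizes $f$ from $2RK=O(k)$ second-layer units. □

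*Proof of the upper bound in theorem 4.* Let $J$ contain all levels. By Hall's theorem and example 10(i), every set of flags splits into at most $r\rho$ rigid sets. Apply proposition 11. □

## 4. Worst-case results, for $d\ge3$

The lower bounds of this section come from one construction, which generalizes example 3. Write $W$ as a direct sum of $t$ spaces, of dimensions $q_1,\dots,q_t\le q$. In each summand take $m$ linear hyperplanes in general position, with $m$ large, or the single hyperplane if $q_i=1$. Pull all these hyperplanes back to $W$, and choose coordinates so that one of them is $H_\infty$.

The $i$th summand has $\Theta(m^{q_i-1})$ flags and $O(m^{q_i-1})$ links. The flags of $W$ which fill the summands one after another thus number $\Theta(m^{r-t})$, and they use $O(m^{q-1})$ links. Hence
$$\rho=\Omega\big(m^{\,r+1-t-q}\big). \tag{5}$$

### 4.1. Width and number of regions

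**Theorem 12.** For fixed $d\ge3$, the largest width of an arrangement in $\mathbb R^d$ with at most $N$ regions is
$$\Theta\left(\frac{N^{1-1/\lceil d/2\rceil}}{\log N}\right).$$

The upper bound rests on a partition lemma.

**Lemma 13.** For fixed $s\ge2$, every set $T$ of $n\ge2$ tuples in $X_1\times\dots\times X_s$ has a partition into $O_s(n^{1-1/s}/\log n)$ rigid sets.

For $s=2$, the sets that we construct are known as fat matchings, or blocky matrices. The logarithmic saving for square matrices goes back to Pudlák and Rödl [13], and the matrix case of example 10(i) appears in [15]. For matrices with $n$ ones, the bound $O(\sqrt n\log\log n/\log n)$ is theorem 7.6 of [8]. The lemma removes the factor $\log\log n$ from it.

*Proof.* Assume that $n$ is large, and put $m=n^{1/s}$. Rank the elements of each $X_i$ by decreasing number of occurrences in $T$. The element of rank $j$ occurs at most $n/j$ times.

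Put a tuple in $T_{t,i}$ if its entry of largest rank is the $i$th one, with ties broken arbitrarily, and $t\ge0$ is the least integer such that this rank is at most $2^tm$. Each element of $X_i$ occurs in at most $2^{1-t}m^{s-1}$ tuples of $T_{t,i}$. For $t\ge1$ this follows from its rank. For $t=0$ it holds because each other entry has at most $m$ possible values.

By example 10(i), the tuples with $2^t>\log n$ split into $O(m^{s-1}/\log n)$ rigid sets. Now fix $t$ with $2^t\le\log n$ and, by symmetry, take $i=1$. Put
$$M=2^tm,\qquad b=\left\lfloor\frac{\log n}{4s^2(t+1)}\right\rfloor\ge1,\qquad \ell=2^{st}b\le M .$$
Divide the elements of $X_2$ of rank at most $M$ into at most $2M/\ell$ *windows*, each of size at most $\ell$. A *pattern* is a subset of a window with at most $b$ elements. The number of patterns in a window is at most
$$(\mathrm e\ell/b)^b\le2^{s(t+1)b}\le m^{1/4}.$$

For each $x\in X_1$, each $z\in X_3\times\dots\times X_s$ and each window, consider the elements $y$ of the window with $(x,y,z)\in T_{t,1}$. Split them into nonempty patterns $P$, all but at most one of size $b$. This partitions $T_{t,1}$ into *pieces* $\{x\}\times P\times\{z\}$. The number of pieces with a given $x$ is at most
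$$Q=\frac{2^{1-t}m^{s-1}}b+\frac{2M^{s-1}}\ell=\frac{2^{2-t}m^{s-1}}b .$$

Consider $\lceil Q+m^{s-5/4}\rceil$ *rounds*. In each round, each window selects one of its patterns, uniformly and independently. We want to give every piece a round in which its pattern is selected, so that pieces with the same $x$ receive different rounds. The pieces of each round will then form a block set.

Fix $x$ and treat the windows in order. When a window is reached, at least $m^{s-5/4}$ rounds are still unused by $x$, and the set of these rounds depends only on earlier windows. The number of them in which a given pattern $P$ is selected is binomial, with mean at least $m^{s-3/2}$. We need at most $M^{s-2}$ such rounds, one for each $z$, and this is less than half the mean. Different patterns of a window never compete for a round.

By Chernoff's bound, the probability of failure for given $x$ and $P$ is at most $\exp(-\sqrt m/8)$. There are only polynomially many pairs $(x,P)$, so some selection succeeds for all of them.

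Summing over $t$ and $i$, the total number of rounds is
$$O\Big(\frac{m^{s-1}}{\log n}\sum_{t\ge0}(t+1)2^{-t}+m^{s-5/4}\log\log n\Big)=O\Big(\frac{m^{s-1}}{\log n}\Big).\qquad\square$$

*Proof of theorem 12.* Let $s=\lceil d/2\rceil\ge2$. The set $J=\{2,4,\dots,2s\}$ is determining, and there are $O(N)$ flags by lemma 6. Lemma 13 and proposition 11 give the upper bound.

For the lower bound, take $s$ summands of dimension 2, and one more of dimension 1 if $r$ is odd. With $m=\lfloor N^{1/s}/2\rfloor$, the arrangement has at most $(2m)^s\le N$ regions. By (5), $\rho=\Omega(m^{s-1})$, and theorem 4 applies. □

### 4.2. Width and number of hyperplanes

**Theorem 14.** Let $\kappa_d(h)$ be the largest width of an arrangement of at most $h$ hyperplanes in $\mathbb R^d$. Then $\kappa_3(h)=\Theta(h/\log h)$. For every fixed $d\ge3$, with $\gamma=(\sqrt{d+1}-1)^2$,
$$\kappa_d(h)=\Omega\big(h^{\lfloor\gamma\rfloor}/\log h\big)\qquad\text{and}\qquad\kappa_d(h)=O\big(h^\gamma\log^dh\big).$$
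In particular, $\kappa_d(h)=h^{\gamma+o(1)}$ when $d+1$ is a square.

*Proof.* For the lower bounds, take integers $t\le q\le t+1$ with $t+q=\lceil2\sqrt r\rceil$. Then $t\le r\le tq$, so $r$ is a sum of $t$ positive integers not exceeding $q$. With $m=\lfloor h/t\rfloor$, equation (5) gives $\rho=\Omega(h^{\lfloor\gamma\rfloor})$, and theorem 4 applies.

For the upper bound when $d=3$, take $J=\{2,3\}$. At most $(h+1)^2$ flags pass through a given $F_2$. By lemma 13, any set of them splits into $O(h/\log h)$ rigid sets. Flags with different $F_2$ use disjoint links of levels 2 and 3, so these partitions can be merged part by part. Apply proposition 11.

It remains to show that $\rho=O(h^\gamma\log^dh)$. Put $n=h+1$ and index a flag by codimension, $G_i=F_{r-i}$. For $1\le i\le d$, let $E_i$ be the set of hyperplanes containing $G_i$ but not $G_{i-1}$. Let $K_i$ be the power of two with $K_i\le|E_i|<2K_i$. There are $O(\log^dn)$ *profiles* $(K_1,\dots,K_d)$.

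Fix a profile, an index $1\le j\le d$ and the flat $G_j$. We count the corresponding flags by choosing $G_1,G_2,\dots$ in turn. Given $G_{i-1}$, different choices of $G_i$ have disjoint sets $E_i$. So there are at most $n/K_i$ choices.

For $i\le j$ there is a second bound. Put $K_i^*=\max_{i\le l\le j}K_l$. Call a vector *light* if at most $2rK_i^*$ of the hyperplanes containing $G_j$ miss it. Choose light vectors forming a basis of the span of all light vectors. A hyperplane which misses a light vector misses a vector of this basis. So at most $2r^2K_i^*$ hyperplanes containing $G_j$ miss some light vector. Every vector of $G_{i-1}$ is light, because the hyperplanes containing $G_j$ that miss it lie in $E_i\cup\dots\cup E_j$. Hence $E_i$ lies in a fixed set of size at most $2r^2K_i^*$, and there are $O(K_i^*/K_i)$ choices of $G_i$.

Write $n/K_i=n^{\alpha_i}$, with $0\le\alpha_i\le1$. The number of flags with this profile through $G_j$ is thus $O(n^{\alpha-M_j})$, where
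$$\alpha=\sum_{i=1}^d\alpha_i,\qquad M_j=\sum_{i=1}^j\ \min_{i\le l\le j}\alpha_l .$$
Put $\alpha_r=M_0=M_r=0$ and $M=\max_{1\le j\le d}M_j$. Since $\min(u,v)\ge uv$ on $[0,1]^2$, we have $M_j\ge\alpha_j(1+M_{j-1})$ for $1\le j\le r$. Therefore
$$(1-\alpha_j)(1+M)\ge(1-\alpha_j)(1+M_{j-1})\ge1+M_{j-1}-M_j .$$
Summing over $j$ gives $(r-\alpha)(1+M)\ge r$. Hence $(r-\alpha)+(1+M)\ge2\sqrt r$, that is, $\alpha-M\le\gamma$.

For each profile choose $j$ with $M_j=M$, and assign each flag of this profile to its link $(G_j,G_{j-1})$. Every link receives $O(n^\gamma\log^dn)$ flags. □

## 5. An exact result, in $\mathbb R^2$

In the plane, a flag is determined by its link of level 2. So $\rho=1$, and theorem 4 already bounds the width by a constant. A direct construction gives the best one.

**Theorem 15.** Every polyhedral dichotomy of $\mathbb R^2$ is realized by the majority vote of three one-hidden-layer networks. Some polyhedral dichotomy of $\mathbb R^2$ has width exactly 3.

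### 5.1. Three units are sufficient

We work on the unit sphere of $W=\mathbb R^3$, where $\hat{\mathcal A}$ is an arrangement of great circles. If necessary, add lines so that $\mathcal A$ has a vertex. Extend $2f-1$ from the upper hemisphere to an odd function $\tilde f$.

Let $\operatorname{med}(v)$ be the median of the coordinates of $v\in\mathbb R^3$. It is odd and Lipschitz, and adding $t\mathbf 1=(t,t,t)$ to $v$ increases it by $t$. Call $g\in\mathcal V^3$ *correct near* $p$ if $\tilde f\cdot\operatorname{med}(g)$ has a positive lower bound almost everywhere in a neighborhood of $p$.

It suffices to find $g$ which is correct near every point. The bound is then uniform by compactness, and close approximations of the three coordinates by first-layer sums give the three networks. We make $g$ correct at the vertices, then along the boundary between the classes, and then everywhere.

*Step 1: vertices.* Put $c=(1,-1,-1)$ and $w=(0,2,-2)$. By a choice of $t\in\mathbb R^3$, the medians of
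$$c+t+w,\qquad c+t-w,\qquad c-t+w,\qquad c-t-w$$
can be given any four strict signs. Replacing $t$ by $-t$ exchanges the first pair with the second, so the following ten cases suffice.

| signs | $t$ | signs | $t$ |
|---|---|---|---|
| $++,\ ++$ | $(0,0,0)$ | $+-,\ -+$ | $(0,2,-2)$ |
| $++,\ +-$ | $(0,0,2)$ | $+-,\ --$ | $(2,2,-4)$ |
| $++,\ -+$ | $(0,2,0)$ | $-+,\ -+$ | $(2,-4,0)$ |
| $++,\ --$ | $(0,2,2)$ | $-+,\ --$ | $(2,-4,2)$ |
| $+-,\ +-$ | $(2,0,-4)$ | $--,\ --$ | $(2,-2,-2)$ |

Choose one vertex $P$ in each antipodal pair. In the plane $W/\mathbb RP$, the circles through $P$ appear as lines $H_1,\dots,H_m$. Pick a ray of each $H_i$. Choose $t_i$ so that the four signs are the values of $\tilde f$, near $P$, on the positive and negative sides of this ray and then of the opposite ray.

Between each two consecutive lines insert a redundant line $L$, whose circle passes through no vertex other than $\pm P$. Let $\phi_P$ be the step function equal to $t_i+w\sigma_{H_i}$ on the two sectors adjacent to the chosen ray of $H_i$, and to $-t_i+w\sigma_{H_i}$ on the two sectors adjacent to the opposite ray. It is odd. An odd step function is determined by its jumps, so
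$$\phi_P=\sum_iw\,\sigma_{H_i}+\sum_Lw_L\sigma_L$$
for suitable vectors $w_L$.

Now form $\sum_{H\in\hat{\mathcal A}}w\sigma_H+\sum_Lw_L\sigma_L$, using the redundant circles of all the vertices. Near each chosen $P$, this function differs from $\phi_P$ by a constant. Adding an odd continuous function, we obtain $g_1\in\mathcal V^3$ which equals $c+\phi_P$ near each chosen $P$. It is correct near all vertices of $\hat{\mathcal A}$.

*Step 2: boundary edges.* Consider an edge of $\hat{\mathcal A}$, on a circle $H$, across which $\tilde f$ changes. Define the *trace* of a function on this edge as the mean of its limits from the two sides. For $g_1$, these limits are the trace plus or minus $w$.

The trace of $g_1$ is continuous except for jumps where redundant circles cross the edge. Near each end it has a constant value, which gives the right median signs on both sides. Let $\tau$ be a step function on the edge that passes from one of these two values to the other at a single interior point. Make these choices symmetrically on opposite edges. Let $\mathcal Q$ be the finite set of all these step points and crossing points.

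For a pair $\pm Q$ in $\mathcal Q$, lying on $H$, let $\vartheta$ be the polar angle in $W/\mathbb RQ$, measured from $H$. Let $\omega\ge0$ be even, continuous and equal to 1 near $\pm Q$. We take its support in two small discs which meet no other circle of $\hat{\mathcal A}$ and no other point of $\mathcal Q$. Both $\omega\cos\vartheta$ and $\omega\sin\vartheta$ lie in $\mathcal V$. Indeed, lemma 7 applies to $\cos\vartheta$ and $\sin\vartheta$, and also to their products with $1-\omega$, which are odd and continuous.

The trace of $\omega\cos\vartheta$ jumps only at $\pm Q$. Add vector multiples of these functions to $g_1$, so that the difference between $\tau$ and the trace becomes continuous. This difference is odd and vanishes near the vertices. By Tietze's theorem, followed by taking the odd part, it extends to an odd continuous function on the sphere which vanishes near the vertices. Adding this extension gives $g_2\in\mathcal V^3$, equal to $g_1$ near the vertices and with limits $\tau\pm w$ on the boundary edges.

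So $g_2$ is correct near every point of a boundary edge outside $\mathcal Q$. Near $Q\in\mathcal Q$, the function $g_2-w\sigma_H$ is the sum of a continuous function, a multiple of $\cos\vartheta$, and jumps across circles transverse to $H$. It is therefore close to a one-sided limit of $\tau$ when $|\sin\vartheta|$ is small. In those directions, $\tilde f\cdot\operatorname{med}(g_2)$ has a positive lower bound near $Q$.

On the support of $\omega$ we have $\tilde f\,|\sin\vartheta|=\pm\sin\vartheta$, with a fixed sign. We may thus add $K\omega\tilde f\,|\sin\vartheta|\,\mathbf 1$ and stay in $\mathcal V^3$. This increases $\tilde f\cdot\operatorname{med}$ by $K\omega|\sin\vartheta|\ge0$. Since $g_2$ is bounded, a large $K$ corrects all the remaining directions at $Q$.

Doing this for each pair gives $g_3$, which is correct near every point of the compact set $\Gamma$ formed by the vertices and the boundary edges.

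*Step 3: the remaining points.* The function $\tilde f(x)\operatorname{dist}(x,\Gamma)$ extends to an odd continuous function, and so lies in $\mathcal V$. For large $K'$, the function
$$g=g_3+K'\tilde f\operatorname{dist}(\cdot,\Gamma)\,\mathbf 1$$
is correct near every point. □

### 5.2. Two units are not sufficient

We compare weights at points of intersection, as is done for the critical cycles of [3,9].

Take five lines $H_i$, $i\in\mathbb Z/5$, in general position. At $H_i\cap H_{i+1}$ place two small thin triangles with their apex at this point. They lie on the positive side of $H_i$, each has a side along one of the two rays of $H_i$, and they meet $H_{i+1}$ only at the apex. Do the same at $H_i\cap H_{i+2}$, on the negative side of $H_i$. Each of the ten intersection points is used once. Let $U$ be the union of the twenty triangles.

We claim that there are no nowhere-zero first-layer sums $g,g'$ such that $\{g>0\}\cup\{g'>0\}$ agrees with $U$ almost everywhere near these ten points.

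Suppose that there are. Write each sum as a constant plus a combination of sign functions of distinct lines. Let $w_i$ and $w_i'$ be the coefficients of $\sigma_{H_i}$. On entering a triangle across $H_i$, one of $g,g'$ must increase. There are triangles on both sides of $H_i$, so $w_iw_i'<0$.

Choose $i$ with $|w_i|$ minimal. Put $j=i+1$ if $w_i>0$ and $j=i+2$ otherwise, and let $P=H_i\cap H_j$. On entering either triangle at $P$ across $H_i$, the function $g'$ decreases and so stays negative. Hence $g>0$ just inside both triangles, along $H_i$.

For small generic $v$, the sum $g(P+v)+g(P-v)$ is a constant $2a$. Adding the two positive values just found gives $a+|w_i|>0$. On the other hand, $g<0$ on both sides of both rays of $H_j$ near $P$, which gives $a+|w_j|<0$. Thus $|w_j|<|w_i|$, contradicting the choice of $i$. The claim follows.

Let $f$ be a polyhedral dichotomy equal to the indicator of $U$ in a large square, and to the indicator of the complement of a translate of $U$ in a disjoint translate of that square.

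A nonconstant threshold function of two bits is a conjunction or a disjunction of one or two literals. The negation of a second-layer unit is again such a unit. Since its input takes finitely many values, we may assume that its threshold is never attained. So if $\kappa(f)\le2$, one of the two classes has the form $\{g>0\}\cup\{g'>0\}$, with $g$ and $g'$ nowhere zero. The first square excludes this for class 1, and the second for class 0. □

## 6. Conclusion

When redundant hyperplanes are free, the width of an arrangement is governed by the density of its flags. The largest width in the plane is exactly three. In every higher dimension it is unbounded, and theorem 12 gives its order in terms of the number of regions. Large width requires degenerate intersections, since arrangements in general position have bounded width in each dimension.

Two questions are left open. The first is the exponent in theorem 14 when $d+1$ is not a square; for $d=4$ it lies between 1 and $6-2\sqrt5$. The second is the number of redundant hyperplanes needed to reach these widths. Some are certainly needed. For $h$ hyperplanes in general position in dimension $d\ge2$, with no redundant ones, the count of section 2.2, applied to the $h$ first-layer outputs, forces $\Omega(h^{d-1}/\log h)$ second-layer units for some dichotomy.
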